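# Optimal Intervention Costs for Causal Graphs with Few $p$-Colliders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Addanki, Kasiviswanathan, McGregor and Musco showed that $O(n\tau\log n)$ interventions recover a causal graph with latents on $n$ observed variables, provided that every pair of variables has at most $\tau$ $p$-colliders. We prove that this is optimal for non-adaptive algorithms when $1\le\tau\le n/\log^3 n$. So are their bounds of $O(\tau\log n)$ for the observable graph and $O(\tau^2\log n)$ for the latents on non-adjacent pairs. Our lower bounds allow randomization and arbitrary tests on the exact interventional distributions. For $\tau\ge2$ we show further that recovery with high probability requires intervening on *every* variable $\Omega(n\tau\log n)$ times. The optimal non-adaptive cost of recovering the entire graph is therefore $\Theta(c(V)\,n\tau\log n)$ for every linear, and even every monotone submodular, cost $c$. Finally, adaptivity saves at most a factor $O(\log\tau)$ in finding the latents on non-adjacent pairs.

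## 1 Introduction

Observational data rarely determine a causal graph, so causal discovery relies on interventions. Latent variables make this expensive. Two variables with no edge between them can remain dependent under every conditioning, and separating them may require intervening on many other variables at once.

Addanki et al. [1] measured this difficulty by $\tau$, the largest number of *$p$-colliders* of any pair of variables. They recover the observable graph with $O(\tau\log n)$ interventions, the latents on non-adjacent pairs with $O(\tau^2\log n)$, and the entire graph with $O(n\tau\log n)$. Their lower bounds are $\Omega(\log n)$ for the ancestral relations and $\Omega(n)$ for a graph with $\tau=\Theta(n)$. They leave open the optimal number of interventions, the optimal *linear cost* of recovering the entire graph, and the value of adaptivity.

**Results.** We answer the first two questions for non-adaptive algorithms, which are the stated focus of [1], and give a partial answer to the third. In all our lower bounds the algorithm receives each interventional distribution exactly and may use it in any way. The hard instances are faithful models with finite domains.

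**Identity Cost Model.** For $1\le\tau\le n/\log^3n$, each of the three bounds above is optimal up to a constant factor at the error probability $O(1/n^2)$ achieved in [1]. For $\tau\le n^{1-\epsilon}$ they remain optimal at error probability $1/4$ (Theorem 3.1).

The factor $n$ in $n\tau\log n$ arises in [1] because the do-see test compares two interventions that differ in a single variable. One might hope to avoid it with a better test. We construct models in which no test can do so.

**Linear Cost Model.** Let $c(V)$ be the cost of intervening on all variables once. The ancestral relations can be recovered at cost $O(c(V)\log n)$, and [1] shows how to do better by using expensive variables rarely. For the entire graph there is no such saving. When $2\le\tau\le n/\log^3 n$, the optimal cost is $\Theta(c(V)\,n\tau\log n)$ whatever the individual costs are (Theorem 4.1). A design that ignores the costs is thus a constant-factor approximation.

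**Adaptivity.** Even a fully adaptive algorithm that is given the observable graph needs $\Omega(\tau^2\log n/\log\tau)$ interventions to find the latents on non-adjacent pairs (Theorem 5.1).

Our other lower bounds concern designs chosen in one round. As written, the last stage of [1] chooses its interventions after learning the observable graph. Proposition 2.3 shows that one round suffices for the same count, so our upper and lower bounds concern the same class of algorithms.

### 1.1 Other Related Work

Kocaoglu et al. [2] introduced the stage-wise approach and the do-see test, with bounds in terms of the maximum degree. Xu and Zhang [3] allow cycles and prove worst-case lower bounds for directed edges and for latents on non-adjacent pairs. They give none for latents on adjacent pairs, which are the source of our $n\tau\log n$ bound. Later work on linear costs with latents [4] concerns the observable and ancestral graphs. Other work characterizes equivalence under a given set of hard interventions [5], identifies maximal ancestral graphs from single-target interventions [6], or learns the distributions of a known graph [7]. Eberhardt [8] gave early examples of causal structures that only large interventions distinguish.

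Our proofs use several ideas from elsewhere. Disguised items, and their analysis by a correlation inequality, come from group testing [9, 10, 11]. Hiding a relevant variable inside a random function and then counting hypercube edges is familiar from junta testing [12, 13]. Counting edges would lose a logarithmic factor here. We avoid the loss by combining the greedy spanner [14] with the cycle argument behind Bondy's theorem [15]. Our faithfulness arguments follow Geiger and Pearl [16] and Meek [17]. The gap left by Theorem 5.1 parallels the gap between the bounds of Alon [18] and of Eaton and Rödl [19] for covering the non-edges of a sparse graph by independent sets.

## 2 Preliminaries

**Notation.** Let $V$ be the set of $n$ observed variables. We assume that $n$ exceeds a large absolute constant, and $\log$ has base 2. A causal graph $\mathcal G$ consists of a DAG $G$ on $V$, the *observable graph*, together with latents that have two observed children each. We write a latent as an edge $u\leftrightarrow v$. Two nodes are *adjacent* if a directed edge joins them.

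Paths are simple and may use both kinds of edge. A *collider* is an interior node at which both path edges have arrowheads. A path is *$d$-connecting* given $Z$ if its non-colliders avoid $Z$ and each collider is in $Z$ or has a descendant in $Z$. Two nodes are *$d$-separated* by $Z$ if no such path joins them.

**Definition 2.1 ([1]).** A node is a *$p$-collider* for $i,j$ if it is a collider on some path between them and an ancestor of $i$ or $j$. Let $P_{ij}$ be the set of these nodes. The graph is *$\tau$-causal* if $|P_{ij}|\le\tau$ for all $i\neq j$.

**Models.** In a model of $\mathcal G$, the latents are independent, and each observed variable is a finite-valued function of its parents, its latents and private randomness. Intervening on $S\subseteq V$ reveals the law $\mathbb P_S$ of $V$ when the variables in $S$ are overwritten by independent uniform values. This is equivalent to revealing $\Pr[\,\cdot\mid \mathrm{do}(S=s)]$ for every $s$. We call $V\setminus S$ the *free set* of the intervention.

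Let $\mathcal G_S$ be $\mathcal G$ without the edges that have an arrowhead in $S$. For $a\notin S$, let $\mathcal G_{S,a}$ be $\mathcal G_S$ without the directed edges leaving $a$.

**Definition 2.2.** A model is *faithful* if every $\mathbb P_S$ is strictly positive and the following hold for all $S$, all $a\ne b$ and all $Z\subseteq V\setminus\{a,b\}$.

- **(CI)** Under $\mathbb P_S$, $a$ and $b$ are independent given $Z$ if and only if $Z$ $d$-separates them in $\mathcal G_S$.
- **(DT)** For $a\notin S$, we have $\mathbb P_S(b\mid a,Z)=\mathbb P_{S\cup\{a\}}(b\mid a,Z)$ if and only if $Z$ $d$-separates $a$ and $b$ in $\mathcal G_{S,a}$.

The "if" directions hold in every positive model, by the Markov property and Rule 2 of the do-calculus [20]. In a faithful model, the conditional independence and distribution testing oracles of [1] always agree with the graph.

**Intervention Cost Models.** A *design* is a collection $\mathcal S$ of intervention sets. Its identity cost is $|\mathcal S|$. Given a set function $c$, its cost is $\sum_{S\in\mathcal S}c(S)$. The cost is *linear* if $c(S)=\sum_{v\in S}c(v)$ with $c(v)\ge0$.

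**Causal Discovery Goals.** We consider three goals, each with an associated quantity $\kappa_r$.

| Goal $r$ | Object to recover | $\kappa_r$ |
|---|---|---|
| 1 | the observable graph | $\tau$ |
| 2 | the latents on non-adjacent pairs | $\tau^2$ |
| 3 | the entire graph | $n\tau$ |

A *non-adaptive* algorithm knows $n$, $\tau$ and the costs. It draws a random design and then applies any measurable rule to $(\mathbb P_S)_{S\in\mathcal S}$. It has *error $\delta$* if it succeeds with probability at least $1-\delta$ on every faithful model of every $\tau$-causal graph.

**Proposition 2.3 (essentially [1]).** For $\tau\ge1$, Goal $r$ has a non-adaptive algorithm with error $1/n^2$ that uses $O(\kappa_r\log n)$ interventions.

The proof is in Appendix A.

## 3 Identity Cost Model

**Theorem 3.1.** Let $1\le\tau\le n/\log^3n$ and $0<\delta\le1/4$. The expected number of interventions of every non-adaptive algorithm with error $\delta$ for Goal $r$ is
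$$\Omega\Big(\kappa_r\,\log\min\Big\{n,\frac{n}{\tau\delta}\Big\}\Big).$$

This matches Proposition 2.3 when $n^{-2}\le\delta\le 1/n$. If $\tau\le n^{1-\epsilon}$ for a fixed $\epsilon>0$, it matches for all $n^{-2}\le\delta\le1/4$.

**Outline.** We attach many branches to a single sink. Each branch has one optional edge, and the data carry no information about that edge unless the design contains interventions of a particular form. We then show that a small design fails this requirement for some branch when the branches are placed at random. The models are constructed in Appendix B.

### 3.1 The Hard Graphs

A *frame* consists of nodes $j,i_1,\dots,i_h$ and sets $K_1,\dots,K_h$ of size $\tau$, all mutually disjoint. Put $I=\{i_1,\dots,i_h\}$, and call $\{i_g\}\cup K_g$ *branch $g$*.

For $x\in\{0,1\}^h$ we define three graphs. All of them contain $k\to j$ and $k\leftrightarrow j$ for every $k\in\bigcup_gK_g$.

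1. $\mathcal G_1^x$ also has $i_g\to k$ for all $k\in K_g$, and has $i_g\to j$ exactly when $x_g=1$.
2. $\mathcal G_2^x$ also has $i_g\leftrightarrow k$ for all $k\in K_g$, and has $i_g\leftrightarrow j$ exactly when $x_g=1$.
3. $\mathcal G_3^x$ is $\mathcal G_2^x$ together with $i_g\to j$ for every $g$, and with $v\to j$ and $v\leftrightarrow j$ for every node $v$ outside the frame.

Achieving Goal $r$ on $\mathcal G_r^x$ reveals $x$.

These graphs are $\tau$-causal. If a pair does not contain $j$, its ancestors have no arrowheads, so it has no $p$-colliders. A path from a node $a$ to $j$ stays in the component of $a$ in $\mathcal G_r^x-j$ until its last step, and that component has at most $\tau$ other nodes.

**Definition 3.2.** A design *tests* branch $g$ for Goal $r$ if it contains a set $S$ with $j\notin S$ and $K_g\subseteq S$ such that, in addition:

- for $r=2$, $i_g\notin S$;
- for $r=3$, $i_g\notin S$ and the design also contains a set $S'$ with $i_g\in S'$ and $S\,\triangle\,S'\subseteq I$.

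Otherwise the branch is *hidden*.

**Lemma 3.3.** Fix a frame and a goal $r$. There are distributions over faithful models of $\mathcal G_r^x$, one for each $x$, with the following property. For every design and every hidden branch $g$, flipping $x_g$ does not change the distribution of the data $(\mathbb P_S)_{S\in\mathcal S}$.

In these models the sink uses secrets shared through latents to sense which nodes are free. For Goal 3 it responds with a random function of what it senses. The optional latent affects only whether it can sense $i_g$.

### 3.2 Two Lemmas on Set Systems

The *traces* of a family $\mathcal F$ on a set $J$ are the distinct sets $F\cap J$ with $F\in\mathcal F$. A set $K$ *disguises* a node $j\notin K$ if it meets every member of $\mathcal F$ that contains $j$. Let $\beta=10^{-5}$.

**Lemma 3.4.** Let $n/2\le|W|\le n$, $1\le t\le n/\log n$ and $1\le\lambda\le\log n$. Suppose that $\mathcal F$ has at most $\beta t\lambda$ traces on $W\setminus\Gamma$. Then for all but at most $|\Gamma|+n/100$ nodes $j\in W$, a uniformly random $t$-subset of $W\setminus\{j\}$ disguises $j$ with probability at least $\beta2^{-\lambda}$.

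This is a group testing estimate, and we prove it in Appendix B.

For Goal 3 we must also control pairs of sets that differ in one element. A family of $m$ sets can contain about $m\log m$ such pairs. The next lemma shows that only $O(m)$ of them are essentially different.

**Lemma 3.5.** Let $\mathcal F$ be a family of $m\ge1$ subsets of $W$. For $i\in W$ put
$$\mathcal F_i=\{F\in\mathcal F: i\in F,\ F\setminus\{i\}\in\mathcal F\}.$$
There are sets $\Gamma_i\subseteq W$ such that the number $\ell_i$ of traces of $\mathcal F_i$ on $W\setminus\Gamma_i$ satisfies
$$\sum_i\ell_i\le2m\qquad\text{and}\qquad\sum_i|\Gamma_i|\le2m\log^2m.$$

*Proof.* Assume $m\ge2$. Let $Q$ be the graph on $\mathcal F$ that joins sets differing in one element. By the edge-isoperimetric inequality for the hypercube [21], $Q$ has at most $\frac m2\log m$ edges.

Put $d=\lceil\log m\rceil$. Go through the edges of $Q$ and keep an edge unless its ends are already joined by a path of at most $2d$ kept edges. The kept graph has no cycle of length at most $2d+1$. It has at most $2m$ edges. Otherwise it would have a subgraph of minimum degree at least 3, in which a ball of radius $d$ would contain more than $2^d\ge m$ vertices.

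For each $F\in\mathcal F_i$, a path of at most $2d$ kept edges joins $F$ to $F\setminus\{i\}$. This path uses an edge $\{R,R\setminus\{i\}\}$ with $i\in R$, and $|F\triangle R|\le2d$. Let $\Gamma_i$ be the union of these sets $F\triangle R$ over all $F\in\mathcal F_i$.

Outside $\Gamma_i$, each $F$ agrees with its $R$. So $\ell_i$ is at most the number of kept edges in direction $i$, which gives the first bound. The second follows from $\sum_i|\Gamma_i|\le2d\cdot\frac m2\log m$. ∎

### 3.3 Hiding a Branch

**Proposition 3.6.** There is an absolute constant $\alpha>0$ with the following property. Let $1\le\tau\le n/\log^3n$, $1\le h\le n/(4\tau)$ and $1\le\lambda\le\log n$, and put $q=\beta2^{-\lambda}$. For every design of $m\le\alpha\kappa_r\lambda$ sets, a uniformly random frame with $h$ branches has a branch hidden for Goal $r$ with probability at least $0.8\,hq/(1+hq)$.

*Proof.* Let $t=\tau$ for $r\in\{1,3\}$, and let $t=\lceil\tau/2\rceil$ for $r=2$. Split each $K_g$ at random into $K_g'$ of size $\tau-t$ and $K_g''$ of size $t$. Define
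$$q_g=\Pr[\text{branch } g\text{ is hidden}\mid j,\ I,\ K_1,\dots,K_{g-1},\ K_g'].$$
We first show that $\Pr[q_g\ge q]\ge0.8$.

Condition on the nodes $i_{g'}$ with $g'\neq g$ and on $K_1,\dots,K_{g-1}$. Let $W$ be the set of remaining nodes. Then $i_g,K_g',j,K_g''$ can be drawn from $W$ in this order, uniformly and without replacement. The set $W'=W\setminus(\{i_g\}\cup K_g')$ has size at least $n-h(\tau+1)\ge n/2$.

After drawing $i_g$ and $K'_g$, we define a family $\mathcal H$ and a set $\Gamma$.

- **Goal 1.** Let $\mathcal H$ consist of all free sets of the design, and let $\Gamma=\emptyset$. Then $|\mathcal H|\le\alpha t\lambda$.
- **Goal 2.** Let $\mathcal H$ consist of the free sets that contain $i_g$ and miss $K_g'$, and let $\Gamma=\emptyset$. Given the set $\{i_g\}\cup K_g'$, a fixed free set qualifies for at most one choice of $i_g$. Hence $\mathbb E|\mathcal H|\le m/(\tau-t+1)\le4\alpha t\lambda$.
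- **Goal 3.** Let $\mathcal F$ be the family of traces of the free sets on $W$. Take $\mathcal H=\mathcal F_{i_g}$ and $\Gamma=\Gamma_{i_g}$ from Lemma 3.5. The expected number of traces of $\mathcal H$ outside $\Gamma$ is at most $4m/n\le4\alpha t\lambda$. Since $m\le n^2$,
$$\mathbb E|\Gamma|\le \frac{4m\log^2m}{n}\le16\alpha\tau\log^3n\le16\alpha n.$$

In each case, branch $g$ is hidden if $K_g''$ disguises $j$ in $\mathcal H$. Indeed, a set $S$ as in Definition 3.2 gives a member of $\mathcal H$ that contains $j$ and misses $K_g$. For Goal 3 this uses $W\cap I=\{i_g\}$.

Take $\alpha$ small. By Markov's inequality, with probability at least $0.9$ we have $|\Gamma|\le n/100$ and $\mathcal H$ has at most $\beta t\lambda$ traces on $W'\setminus\Gamma$. Lemma 3.4 then excludes at most $n/50$ of the at least $n/2$ choices of $j$. Thus $\Pr[q_g\ge q]\ge0.9\cdot0.96>0.8$.

Now let $\rho$ be the probability that some branch is hidden. The conditioning in $q_g$ determines which earlier branches are hidden. So $g$ is the first hidden branch with probability at least $q(0.8-\rho)$. Summing over $g$ gives $\rho\ge hq(0.8-\rho)$, which is the claim. ∎

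**Putting it all Together.** We prove Theorem 3.1. Set
$$\Lambda=\min\{n,\,n/(\tau\delta)\},\qquad\lambda=\tfrac12\log\Lambda,\qquad h=\lfloor n/(4\tau)\rfloor.$$
Since $n/\tau\ge\delta\Lambda$ and $\Lambda\ge\log^3n$, we have $hq\ge\beta\delta\sqrt\Lambda/8\ge100\delta$. As $\delta\le1/4$, it follows that $hq/(1+hq)\ge3.8\,\delta$.

Suppose that the expected size of the design is at most $\alpha\kappa_r\lambda/10$. Then Proposition 3.6 applies to the design with probability at least $0.9$. Independently of the design, draw a uniform frame, a uniform $x$, and a model from Lemma 3.3. When some branch is hidden, the algorithm gets that bit of $x$ wrong with probability at least $1/2$. Its average error is therefore at least
$$0.9\cdot0.8\cdot3.8\,\delta/2>\delta,$$
a contradiction. ∎

## 4 Linear Cost Model

We now show that no single variable can be spared. Call $c$ *monotone submodular* if $c(\emptyset)=0$ and, for $v\notin S$, the increment $c(S\cup\{v\})-c(S)$ is nonnegative and nonincreasing in $S$. Linear costs have this form.

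**Theorem 4.1.** Let $2\le\tau\le n/\log^3n$, and consider non-adaptive algorithms with error $1/n$ for Goal $r$.

1. In every such algorithm, each variable belongs to $\Omega(\kappa_r\log n)$ interventions in expectation.
2. For every monotone submodular $c$, the least expected cost of such an algorithm is $\Theta(c(V)\,\kappa_r\log n)$, with absolute constants.

*Proof.* Fix $v\in V$ and consider the design $\mathcal S_v=\{S\setminus\{v\}:v\in S\in\mathcal S\}$ on $V\setminus\{v\}$. Suppose that $\mathbb E|\mathcal S_v|$ is at most a sufficiently small constant times $\kappa_r\log n$. With probability at least $0.9$, Proposition 3.6 then applies to $\mathcal S_v$ with parameters $n-1$, $\tau-1$, $h=1$ and $\lambda=\frac12\log n$. Here $q=\beta/\sqrt n$.

Draw the frame of that proposition and add $v$ to $K_1$. Any sets of $\mathcal S$ that test the enlarged branch contain $v$, and removing $v$ from them gives sets of $\mathcal S_v$ that test the original branch. So the enlarged branch is hidden with probability at least $0.9\cdot0.8\cdot q/2$. By Lemma 3.3 the error is at least $0.18\beta/\sqrt n>1/n$. This contradiction proves part 1.

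For part 2, order the variables as $v_1,\dots,v_n$ and put
$$w(v_k)=c(\{v_1,\dots,v_k\})-c(\{v_1,\dots,v_{k-1}\}).$$
These weights are nonnegative and sum to $c(V)$. Submodularity gives $c(S)\ge\sum_{v\in S}w(v)$. Hence the expected cost is at least $\sum_vw(v)\,\mathbb E|\mathcal S_v|=\Omega(c(V)\kappa_r\log n)$. Proposition 2.3 matches this, since $c(S)\le c(V)$. ∎

Some lower bound on $\tau$ is necessary. When $\tau=0$, the empty set and the $n$ singletons recover the entire graph (Appendix A), at linear cost $c(V)$. Allowing two $p$-colliders per pair raises the optimum by a factor $\Theta(n\log n)$.

## 5 Adaptive Interventions

An adaptive algorithm chooses each intervention after seeing the results of the earlier ones.

**Theorem 5.1.** Let $4\le\tau\le n-2$. Every adaptive algorithm with error $1/4$ for Goal 2 uses $\Omega(\tau^2\log n/\log\tau)$ interventions in the worst case, even if it is given the observable graph.

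**Outline.** We start with a latent on every pair and delete a few of them. The observable graph contains many chains, each fed by a random set of sources. A deleted latent between a source and a chain node shows only when the sources feeding the chain are intervened on and that node is the first free one in its chain. A counting argument shows that every small design leaves many chains incompletely examined. The proof is in Appendix C.

## 6 Concluding Remarks

We have determined the non-adaptive cost of all three recovery problems of [1], in both cost models. Three questions remain. Theorems 3.1 and 4.1 do not cover $\tau>n/\log^3n$. Theorem 5.1 leaves a factor $\log\tau$. Finally, our variables have large finite domains, and we do not know whether the same bounds against arbitrary tests hold for binary variables.

## References

[1] R. Addanki, S. P. Kasiviswanathan, A. McGregor, C. Musco. Efficient intervention design for causal discovery with latents. ICML 2020. arXiv:2005.11736.

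[2] M. Kocaoglu, K. Shanmugam, E. Bareinboim. Experimental design for learning causal graphs with latent variables. NeurIPS 2017.

[3] H. Xu, C. Zhang. Design of experiment for discovering directed mixed graph. arXiv:2509.01887.

[4] R. Addanki, A. McGregor, C. Musco. Intervention efficient algorithms for approximate learning of causal graphs. arXiv:2012.13976.

[5] Z. Zhou, M. Q. Elahi, M. Kocaoglu. Characterization and learning of causal graphs from hard interventions. arXiv:2505.01037.

[6] X. Hou, K. Park, H. Li. Statistical inference for causal discovery under selection and latent variables via single-target interventions. arXiv:2609.28856.

[7] J. Acharya, A. Bhattacharyya, C. Daskalakis, S. Kandasamy. Learning and testing causal models with interventions. arXiv:1805.09697.

[8] F. Eberhardt. Experimental indistinguishability of causal structures. *Philosophy of Science*, 2013.

[9] M. Aldridge. Individual testing is optimal for nonadaptive group testing in the linear regime. *IEEE Trans. Inform. Theory*, 2019.

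[10] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, P. Loick. Optimal group testing. COLT 2020.

[11] W. H. Bay, E. Price, J. Scarlett. Optimal non-adaptive probabilistic group testing in general sparsity regimes. arXiv:2006.01325.

[12] E. Blais. Improved bounds for testing juntas. RANDOM 2008.

[13] R. Servedio, L.-Y. Tan, J. Wright. Adaptivity helps for testing juntas. CCC 2015.

[14] I. Althöfer, G. Das, D. Dobkin, D. Joseph, J. Soares. On sparse spanners of weighted graphs. *Discrete Comput. Geom.*, 1993.

[15] J. A. Bondy. Induced subsets. *J. Combin. Theory B*, 1972.

[16] D. Geiger, J. Pearl. On the logic of causal models. UAI 1988.

[17] C. Meek. Strong completeness and faithfulness in Bayesian networks. UAI 1995.

[18] N. Alon. Covering graphs by the minimum number of equivalence relations. *Combinatorica*, 1986.

[19] N. Eaton, V. Rödl. Graphs of small dimensions. *Combinatorica*, 1996.

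[20] J. Pearl. *Causality*, second edition. Cambridge University Press, 2009.

[21] S. Hart. A note on the edges of the $n$-cube. *Discrete Math.*, 1976.

[22] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.

# Appendix

## A Missing Details from Section 2

Let $Z_{ij}$ be the set of ancestors of $i$ or $j$, excluding $i$ and $j$. The following is a form of the separation lemmas of [1].

**Lemma A.1.** Let $H$ be a subgraph of $\mathcal G$ with no edge between $i$ and $j$ and no arrowhead in $P_{ij}$. Then $Z_{ij}$ $d$-separates $i$ and $j$ in $H$.

*Proof.* A collider on a $d$-connecting path would be an ancestor of $i$ or $j$. It would therefore lie in $P_{ij}$, where there are no arrowheads. A path without colliders has an interior node, and that node is an ancestor of an endpoint. It lies in $Z_{ij}$ and blocks the path. ∎

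*Proof of Proposition 2.3.* Call a set $B$ *good* for the ordered pair $(i,j)$ if $j\notin B$ and $P_{ij}\cup\{i\}\subseteq B$. A random set that omits each node independently with probability $1/(\tau+1)$ is good with probability at least $1/(4(\tau+1))$. Among $\lceil16(\tau+1)\ln n\rceil$ such sets, every ordered pair has a good one with probability at least $1-n^{-2}$.

**Goal 1.** If $i\in B$ and $i,j$ are dependent under $\mathbb P_B$, then $i$ is an ancestor of $j$. Every edge $i\to j$ produces such a dependence under a good set. Transitive closure therefore gives all ancestral relations and all the sets $Z_{ij}$.

For an ancestor $i$ of $j$, the edge $i\to j$ is absent exactly when some intervention in the design leaves $j$ free and makes $i,j$ independent given $Z_{ij}$. One direction is faithfulness. The other is Lemma A.1 with $H=\mathcal G_B$ for a good $B$.

**Goal 2.** Draw $\lceil20(\tau+1)^2\ln n\rceil$ sets instead. With probability at least $1-n^{-2}$, every ordered pair has both a good set and a set $S\supseteq P_{ij}$ with $i,j\notin S$. By Lemma A.1 with $H=\mathcal G_S$, a non-adjacent pair has no latent exactly when some intervention leaves both nodes free and makes them independent given $Z_{ij}$.

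**Goal 3.** Take the design for Goal 1 and add $B\setminus\{i\}$ for every $B$ and $i$. If $B$ is good for $(i,j)$, then $S=B\setminus\{i\}$ serves for the test of Goal 2.

For an edge $i\to j$, the latent $i\leftrightarrow j$ is absent exactly when some sets $S$ and $S\cup\{i\}$ in the design, with $i,j\notin S$, satisfy
$$\mathbb P_S(j\mid i,Z_{ij})=\mathbb P_{S\cup\{i\}}(j\mid i,Z_{ij}).$$
This follows from (DT) and Lemma A.1 with $H=\mathcal G_{S,i}$. ∎

When $\tau=0$, the set $\{i\}$ is good for every $(i,j)$, so the singletons and the empty set suffice.

## B Missing Details from Section 3

### B.1 Binary Models and Relays

A *sign* is a value in $\{\pm1\}$. In a *binary model* of $\mathcal G$, each latent $e$ is a uniform sign $U_e$, and each node $v$ is a sign $X_v$ with conditional mean $f_v$. Here $f_v$ is a multilinear polynomial with one argument, or *slot*, for each edge with an arrowhead at $v$. The slot of $u\to v$ receives $X_u$, and the slot of a latent $e$ receives $U_e$.

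Let $\theta$ be the vector of all coefficients. The law under intervention $S$ is
$$\mathbb B_S^\theta(y)=2^{-n}\,\mathbb E_U\prod_{v\notin S}\big(1+y_vf_v(y,U)\big),\qquad y\in\{\pm1\}^V,\tag{1}$$
which is a polynomial in $\theta$.

After clearing denominators, the independence in (CI) and the equality in (DT) read
$$\mathbb P_S(a,b,Z)\,\mathbb P_S(Z)=\mathbb P_S(a,Z)\,\mathbb P_S(b,Z),\tag{2}$$
$$\mathbb P_S(a,b,Z)\,\mathbb P_{S\cup\{a\}}(a,Z)=\mathbb P_S(a,Z)\,\mathbb P_{S\cup\{a\}}(a,b,Z).\tag{3}$$

Suppose that a family of positive models has probabilities that are polynomials in parameters ranging over an open box. A *witness* against one of these identities is any real parameter vector at which it fails. The witness need not lie in the box. If every identity forbidden by faithfulness has a witness, then almost every model in the family is faithful, because finitely many nonzero polynomials vanish only on a null set.

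**Lemma B.1 (after [16, 17]).** Let $H$ be a subgraph of $\mathcal G_S$ in which $a,b$ are $d$-connected given $Z$. Then (2) has a witness $\theta$ that uses only slots of edges of $H$. If $H\subseteq\mathcal G_{S,a}$, the same $\theta$ is a witness against (3).

*Proof.* Take a $d$-connecting path $\pi$ with the fewest colliders, and from each collider take a shortest directed path to $Z$. If one of these directed paths met $\pi$ again, or two of them met each other, shortcutting $\pi$ along them would give a $d$-connecting path with fewer colliders, by acyclicity. So they are disjoint and meet $\pi$ only at their starting points.

Let $f_v$ be the product of the slots of $v$ that lie on these paths, or $0$ if there are none. The colliders cut $\pi$ into segments, which carry independent uniform signs $\sigma_0,\dots,\sigma_d$. We have $X_a=\sigma_0$ and $X_b=\sigma_d$, and $X_Z$ reveals exactly the products of consecutive signs. Given $X_Z$, the sign $X_a$ is uniform and $X_aX_b$ is determined. So (2) fails.

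If $H\subseteq\mathcal G_{S,a}$, no node reads $X_a$. Intervening on $a$ then preserves the law of the other nodes and makes $X_a$ independent of them. Thus (3) reduces to (2). ∎

**Relays.** We enlarge each variable $X_v$ by a fixed number of *public* signs, and let the latents carry additional independent uniform signs. Unused public signs are private coin flips.

Suppose that $k\to j$ and $k\leftrightarrow j$, and that $k$ can compute a sign $\mu$. To *relay* $\mu$, put a fresh sign $w$ on $k\leftrightarrow j$. Node $k$ writes $\mu w$ in a dedicated public coordinate, and $j$ multiplies that coordinate by $w$ to obtain $\hat\mu$.

If $k$ is free, then $\hat\mu=\mu$. If $k$ is intervened on, then $\hat\mu$ is a fresh uniform sign. In both cases the public coordinate is uniform and independent of $\hat\mu$ and all the other randomness, because $w$ is used nowhere else.

In the models below, under every $\mathbb P_S$, the public signs are jointly uniform and independent of $X=(X_v)_{v\in V}$. It therefore suffices to compute the law of $X$ and to check faithfulness for $X$.

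### B.2 Deleting Masked Edges

A *mask* for an edge $i\to j$ is a node $k$ with $i\to k$, $k\to j$ and $k\leftrightarrow j$. A mask for a latent $i\leftrightarrow j$ is a node $k$ with $i\leftrightarrow k\leftrightarrow j$ that is a parent of $i$ or $j$.

Fix $\mathcal G$ and a set $K_e$ of masks for each edge $e$. An intervention $S$ *exposes* $e$ if $K_e\subseteq S$ and $e$ is an edge of $\mathcal G_S$. A set $R$ of edges is *removable* if, for every $e\in R$, each node of $K_e$ still has the edges required of a mask in $\mathcal G-R$.

**Lemma B.2.** There are faithful models $M_R$ of $\mathcal G-R$, one for each removable $R$, such that the law $\mathbb P_S$ in $M_R$ depends on $R$ only through the set of edges of $R$ that $S$ exposes.

*Proof.* Start from a binary model of $\mathcal G$ with parameters $\theta$. For each $e\in R$ we fill the slots of $e$ with substitutes, using fresh signs for different edges.

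Suppose that each node $k$ in an ordered set $K$ relays to $j$ both a sign $\mu_k$ and the constant $1$. Let $\hat\mu_k$ and $s_k$ be the values received. Node $j$ can compute
$$\Psi=\sum_{k\in K}\hat\mu_k\prod_{k'<k}(1-s_{k'}).$$
Averaging over the signs received from intervened nodes turns $\Psi$ into $\mu_k$ for the first free $k\in K$, or into $0$ if no node of $K$ is free.

*Directed edges.* For $e=(i\to j)$, take $K=K_e$ and $\mu_k=X_i$, and put $\Psi$ in the slot of $e$. Its average is $X_i$ if some mask is free, and $0$ otherwise.

*Latents.* For $e=(i\leftrightarrow j)$, let $K$ consist of the masks in $K_e$ that are parents of $j$ in $\mathcal G-R$. Let $\mu_k$ be a fresh sign on $i\leftrightarrow k$. Node $i$ computes $\phi_1=\sum_{k\in K}\mu_k$, and node $j$ computes $\psi_1=\Psi$. Both have mean zero, and $\mathbb E\phi_1\psi_1$ is the indicator that some node of $K$ is free.

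The remaining masks are parents of $i$. Exchanging the roles of $i$ and $j$ gives an independent pair, $\phi_2$ at $i$ and $\psi_2$ at $j$, with the same properties for those masks. Fill the two slots of $e$ with
$$\phi=\phi_1+\phi_2+\phi_1\phi_2,\qquad\psi=\psi_1+\psi_2-\psi_1\psi_2.$$
Then $\mathbb E\phi=\mathbb E\psi=0$, and $\mathbb E\phi\psi$ is the indicator that some node of $K_e$ is free. For the true latent, the corresponding moments are $0$, $0$ and $1$.

*The resulting laws.* The substitutes are bounded, so all these models are valid and positive for $\theta$ in a small box around $0$. The product in (1) is affine in each slot, so only the moments computed above matter. Hence the law of $X$ in $M_R$ is $\mathbb B_S^\theta$ with zeros in the slots of those $e\in R$ for which $K_e\subseteq S$. If $e$ is not an edge of $\mathcal G_S$, putting zeros in its slots does not change (1). This gives the claimed dependence on $R$.

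*Faithfulness.* Lemma B.1 supplies the required witnesses using only edges of $\mathcal G-R$. Putting zeros in the slots of $R$ does not affect those witnesses. So almost every $\theta$ in the box makes all the $M_R$ faithful at once. ∎

### B.3 Proof of Lemma 3.3

**Goals 1 and 2.** Apply Lemma B.2 to $\mathcal G_r^{(1,\dots,1)}$, with $K_g$ as the masks of the optional edge of branch $g$. Every set of optional edges is removable. A branch is hidden exactly when no set in the design exposes its optional edge.

**Goal 3.** For $j\notin S$, let $D_x(S)$ be the set of nodes joined to $j$ by a path of latents in $(\mathcal G_3^x)_S$. Writing $F=V\setminus S$, we have
$$D_x(S)=\big(F\setminus(I\cup\{j\})\big)\ \cup\ \{i_g\in F: x_g=1\text{ or }F\cap K_g\ne\emptyset\}.\tag{4}$$
Take a binary model $\theta$ of $\mathcal G_3^0$, where $0$ is the zero vector, and a real number $\xi(D)$ for each $D\subseteq V$. We construct a model of $\mathcal G_3^x$ whose law under $S$ is (1) with the constant term of $f_j$ replaced by $\xi(D_x(S))$. When $j\in S$, the polynomial $f_j$ plays no role.

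*Construction.* Every node $v$ with $v\leftrightarrow j$ relays the constant $1$. The sign received has mean $1$ if $v$ is free, and mean $0$ otherwise.

Next, for each $g$ and each $k\in K_g$, put a fresh sign $u$ on $i_g\leftrightarrow k$. Node $i_g$ writes $u$ in a public coordinate, and $k$ relays $u$. Node $j$ multiplies the value it receives by the public coordinate of $i_g$. The product is $1$ if both $i_g$ and $k$ are free, and is a uniform sign otherwise. In all four cases, the two public coordinates involved are jointly uniform and independent of the product.

Thus $j$ holds a vector of independent signs whose vector of means has entries in $\{0,1\}$ and determines $D_x(S)$. Let $\Xi$ be the multilinear polynomial that takes the value $\xi(D_x(S))$ at each such vector of means, and $0$ at the other $0/1$ vectors. Node $j$ uses $\Xi$, evaluated at its signs, as the constant term of $f_j$. By multilinearity its mean is $\xi(D_x(S))$, as required.

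Draw all coordinates of $\theta$ and all values $\xi(D)$ independently and uniformly from an interval around $0$. Choose the interval small enough that the models for every $x$ are valid and positive.

*Faithfulness.* Consider a path that $d$-connects $a$ and $b$ given $Z$ in $(\mathcal G_3^x)_S$ or in $(\mathcal G_3^x)_{S,a}$. We need a witness against (2) or (3), respectively.

First suppose that we are in the second case and the path begins with an optional latent $a\leftrightarrow j$. Then $j\notin S$, and the sets $D=D_x(S)$ and $D'=D_x(S\cup\{a\})$ differ at $a$. Set $\xi(D)=1/2$, $\xi(D')=0$ and $f_v=0$ for $v\ne j$.

- If $b=j$, take $f_j=\xi$. The conditional probabilities of $X_j=1$ under the two interventions are $3/4$ and $1/2$.
- If $b\neq j$, then $j$ is a collider without descendants, so $j\in Z$. Take $f_j=\xi+X_b/4$. When $X_j=1$, the conditional probabilities of $X_b=1$ are $7/12$ and $5/8$.

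Either way, (3) fails.

In every other case we remove each optional latent $i_g\leftrightarrow j$ from the path. If $i_g$ is an endpoint, replace the latent by $i_g\to j$. If $i_g$ is interior, the path contains $k\leftrightarrow i_g\leftrightarrow j$ for a free $k\in K_g$, and we replace this by $k\leftrightarrow j$. The remaining interior nodes keep their collider status and their descendants. We obtain a $d$-connecting path in the corresponding subgraph of $\mathcal G_3^0$, and Lemma B.1 gives a witness with $\xi\equiv0$. So the random model is faithful with probability 1.

*Indistinguishability.* Given $\theta$, the distribution of the data is determined by which pairs $S,S'$ in the design, with $j$ free, satisfy $D_x(S)=D_x(S')$. Suppose that flipping $x_g$ changes whether this equality holds for some pair. By (4), the two sets agree outside $I$, differ at $i_g$, and contain $K_g$. So they test branch $g$. If the branch is hidden, the distribution is therefore unchanged. ∎

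### B.4 Proof of Lemma 3.4

It suffices to find one node with the stated probability in every set $J\subseteq W\setminus\Gamma$ of size $N\ge n/100$. Let $\ell\le\beta t\lambda$ be the number of traces on $J$, and put $s=\lceil t/400\rceil$. Then
$$\ell\le N/2,\qquad s\le N/2,\qquad \ell/s\le0.004\,\lambda\le(\log N)/32.$$

For $j\in J$, a random $t$-subset of $W\setminus\{j\}$ has on average at least $t/200$ elements in $J$. It never has more than $t$, so it has at least $s$ with probability at least $1/400$. Enlarging a set preserves disguise. It is therefore enough to find $j\in J$ that is disguised by a random $s$-subset of $J\setminus\{j\}$ with probability at least $e^{-8\ell/s}/8$, because
$$e^{-8\ell/s}/3200\ge e^{-0.032\lambda}/3200\ge\beta2^{-\lambda}.$$

**Case $s\le\sqrt N$.** For an $s$-subset $K$ of $J$, let $C(K)$ be the set of nodes of $J$ that lie in no trace missing $K$. It consists of $K$ and the nodes that $K$ disguises, and it takes at most $2^\ell$ values.

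Put $\gamma=2^{-(\ell+1)/s}$. A set of size at most $\gamma N$ contains at most a $\gamma^s$ fraction of the $s$-subsets of $J$. Hence $|C(K)|>\gamma N$ with probability at least $1-2^\ell\gamma^s=1/2$. Also $\gamma N\ge N^{31/32}/2\ge2s$. So a random $K$ disguises a random node of $J\setminus K$ with probability at least $\gamma/4\ge2^{-\ell/s}/8$. Some $j$ attains this average.

**Case $s>\sqrt N$.** We follow Aldridge [9]. Include each node of $J\setminus\{j\}$ independently with probability $p=s/(2N)$. Harris's inequality [22] says that increasing events are positively correlated under a product measure. So $j$ is disguised with probability at least
$$\pi_j=\prod_{T\ni j}\big(1-(1-p)^{|T|-1}\big),$$
where $T$ ranges over the traces on $J$.

For $d\ge1$ we have $-\ln(1-(1-p)^d)\le1/(e^{pd}-1)\le1/(pd)$. There are at least $N/2$ nodes $j$ for which $\{j\}$ is not a trace. Summing over these nodes,
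$$\sum_j-\ln\pi_j\le\sum_{|T|\ge2}\frac{|T|}{p(|T|-1)}\le\frac{2\ell}p=\frac{4\ell N}s.$$
So some $j$ has $\pi_j\ge e^{-8\ell/s}\ge N^{-1/2}$. By the Chernoff bound, the random set has more than $s$ elements with probability at most $e^{-s/6}\le\pi_j/2$. By monotonicity, a random $s$-subset disguises $j$ with probability at least $\pi_j/2$. ∎

## C Missing Details from Section 5

*Proof of Theorem 5.1.* Put $t=\lfloor\tau/4\rfloor$. A *chain* is an ordered set of $t$ nodes with a directed edge from each node to every later one. In the graphs below, each node has at most $2t$ ancestors. These graphs and their subgraphs are therefore $\tau$-causal.

We put a latent on every pair of nodes. The masks of a latent on a non-adjacent pair are all the parents of its two endpoints. The input is the model $M_R$ of Lemma B.2 for a random set $R$ of latents, so the observable graph is fixed.

On an intervention $S$, we tell the algorithm which edges of $R$ are exposed. This determines $\mathbb P_S$, so it can only help. By averaging, we may assume that the algorithm is deterministic.

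**Case $t>n^{1/8}$.** Take two disjoint chains and no other directed edges. With probability $1/2$ let $R$ be empty. Otherwise let $R$ consist of one uniformly random latent between the chains.

An intervention exposes at most one of these $t^2$ latents, namely the one joining the first free nodes of the two chains. With fewer than $t^2/2$ interventions, more than half of the nonempty choices of $R$ give the same transcript as $R=\emptyset$. The error then exceeds $1/4$. So $t^2/2$ interventions are needed, which suffices because $\log n/\log\tau\le8$.

**Case $t\le n^{1/8}$.** Take a set $A$ of $s=\lfloor n^{1/4}\rfloor$ sources and $h=\lfloor n/(2t)\rfloor$ chains, all disjoint. For each chain $g$, choose a $t$-subset $N_g\subseteq A$ and add all directed edges from $N_g$ to the chain.

The *candidates* of chain $g$ are the $b=(s-t)t\le n^{3/8}$ latents between $A\setminus N_g$ and the chain. A candidate $i\leftrightarrow j$, with $i\in A$, is exposed by $S$ exactly when $i$ is free, $N_g\subseteq S$, and $j$ is the first free node of the chain. Put
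$$m=\Big\lfloor\frac{t^2\log n}{24\log(2t)}\Big\rfloor.$$

*Claim.* The sets $N_g$ can be chosen so that any $m$ interventions leave an unexposed candidate in at least $h/2$ chains.

To prove the claim, suppose that all candidates of chain $g$ are exposed. Some node $j$ of the chain is its first free node in at most $m/t$ interventions. Among these, consider the ones that contain $N_g$. The traces of their free sets on $A$ have union exactly $A\setminus N_g$.

Fix the list of all $m$ traces on $A$. The number of unions of at most $m/t$ of them is at most
$$(et)^{m/t}\le n^{t/16}\le\frac1{64}\binom st.$$
Choose the $N_g$ independently and uniformly. The probability that at least $h/2$ of their complements are such unions is at most $2^h64^{-h/2}=4^{-h}$. There are $2^{sm}$ lists of traces, and $sm\le\sqrt n\log n<h$. A union bound proves the claim.

Fix such sets $N_g$. Independently for each chain, put one uniformly random candidate into $R$ with probability $1/4$, and none otherwise. The masks of a candidate use no candidate of another chain, so $R$ is removable. With probability $1-o(1)$, we have $|R|\le h/3$.

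Consider a transcript of $m$ interventions that reveals at most $h/3$ edges of $R$. The inputs consistent with it form a product over the chains, so the chains remain independent given the transcript. By the claim, at least $h/6$ chains have an unexposed candidate and no revealed deletion. In each of them, the most likely outcome has conditional probability at most $3b/(3b+1)$. The algorithm therefore succeeds with probability at most
$$o(1)+\Big(1-\frac1{3b+1}\Big)^{h/6}=o(1),$$
because $h\ge n^{7/8}/3$. Hence more than $m$ interventions are needed, and $m=\Omega(\tau^2\log n/\log\tau)$. ∎
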